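# A ZERO–ONE LAW FOR BAYES ERROR ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Without assumptions on the distribution of $(X,Y)$, the Bayes error $L^*$ cannot be estimated at any rate. We study arbitrary assumptions on the Bayes classifier and on the null sets of $X$, and show that only two things can happen. Either every estimate converges arbitrarily slowly for some distribution in the model, or a single estimate $\phi_n$ satisfies

$$\sqrt n\,(\phi_n-L^*)\to N\big(0,L^*(1-L^*)\big)$$

throughout the model, as if the Bayes classifier were known. Suppose in particular that $X$ has a density and that a Bayes classifier lies in a class $\mathcal C$. Then the second case occurs if and only if $\mathcal C$ is, up to null sets, a countable union of Vapnik–Chervonenkis classes. Shrinking, asymptotically valid confidence intervals for $L^*$ exist if and only if $\mathcal C$ is, in the same sense, a countable union of Glivenko–Cantelli classes.

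INDEX TERMS. Bayes error, pattern recognition, individual rates of convergence, confidence intervals, VC dimension, Glivenko–Cantelli classes.

## 1. Introduction.

Let $X$ take values in a Polish space $\mathcal X$, let $Y\in\{0,1\}$, and put $\eta(x)=\mathbf P\{Y=1|X=x\}$. A classifier is a measurable map $g:\mathcal X\to\{0,1\}$, and its error is $L(g)=\mathbf P\{g(X)\ne Y\}$. The least error is the Bayes error $L^*$, and any $g$ attaining it is a Bayes classifier. From i.i.d. copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of $(X,Y)$ one may compute a rule $g_n$ with error $L_n=L(g_n)$, an estimate $\phi_n$ of $L^*$, or a closed interval $C_n$ meant to contain $L^*$. All three may be randomized.

Devroye (1982) showed that $L_n$ may approach $L^*$ arbitrarily slowly, whatever the rule. Antos, Devroye and Györfi (1999) asked whether an estimate of $L^*$ that bypasses classification could do better. When nothing is assumed, it cannot:

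THEOREM 1 (Antos, Devroye and Györfi). *Given estimates $\phi_n$ and positive numbers $a_n\to0$, some distribution on $\{1,2,\ldots\}\times\{0,1\}$ has $\mathbf E|\phi_n-L^*|\ge a_n$ for infinitely many $n$.*

Analogous results hold for the entropy (Antos and Kontoyiannis, 2001) and for the residual variance (Devroye, Schäfer, Györfi and Walk, 2003). In certain restricted models, on the other hand, estimating $L^*$ takes fewer observations than classifying well (Kong and Valiant, 2018; Jiao, Han, Fischer-Hwang and Weissman, 2019). This leaves the general problem of deciding which assumptions yield a rate and which yield confidence intervals.

We consider assumptions that restrict the Bayes classifier and the null sets of $X$, such as "$X$ has a density and the decision boundary is analytic". For a probability measure $\mu$, a classifier $g$ and $0\le\epsilon\le1/2$, let $\mathcal P_\epsilon(\mu,g)$ be the set of distributions of $(X,Y)$ such that

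$$\text{the law of }X\text{ is}\ll\mu\qquad\text{and}\qquad\mathbf P\{Y\ne g(X)|X\}\le\epsilon\ \text{ a.s.}$$

For $\epsilon=1/2$, the second condition just says that $g$ is a Bayes classifier. For an arbitrary set $\mathcal A$ of pairs $(\mu,g)$, put

$$\mathcal P_\epsilon=\bigcup_{(\mu,g)\in\mathcal A}\mathcal P_\epsilon(\mu,g),\qquad \mathcal P=\mathcal P_{1/2}.$$

We call $\mathcal P$ a *qualitative model*. No regularity of $\mathcal A$ is required, and the admissible $g$ may depend on $\mu$ in any way.

THEOREM 2. *Let $\mathcal P$ be a qualitative model and let $0<\epsilon\le1/2$. The following are equivalent.*

*(a) There are estimates $\phi_n$ and positive numbers $a_n\to0$ such that $\liminf_n\mathbf P\{|\phi_n-L^*|\le a_n\}>0$ for every distribution in $\mathcal P_\epsilon$.*

*(b) There are a rule and positive numbers $a_n\to0$ such that $\mathbf EL_n=O(a_n)$ for every distribution in $\mathcal P_0$.*

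*(c) There is a rule such that $\mathbf EL_n-L^*=o(n^{-1/2})$ for every distribution in $\mathcal P$.*

*(d) There are estimates $\phi_n$ such that, for every distribution in $\mathcal P$,*

$$\sqrt n\,(\phi_n-L^*)\to N\big(0,L^*(1-L^*)\big)\ \text{ in law},\qquad \sqrt n\,\mathbf E|\phi_n-L^*|\to\sqrt{2L^*(1-L^*)/\pi}\ .$$

The limits in (d) are those obtained by counting the sample errors of the Bayes classifier itself. So an estimate that is within $1/\log\log n$ of $L^*$ one time in a hundred can be upgraded to one that matches this oracle. It also yields a fast classification rule. In no qualitative model can one have a rate for $L^*$ without having one for classification.

When $X$ has a density, the dividing line can be described explicitly, and so can a second one for confidence intervals. Let $\lambda$ be a nonzero $\sigma$-finite measure. Only its null sets matter, so we take it to be a probability measure. A countable class $\mathcal H$ of classifiers is *Glivenko–Cantelli* (GC) if, for i.i.d. samples from $\lambda$, the empirical means converge almost surely to the true means, uniformly over $\mathcal H$.

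We say that countable classes $\mathcal H_1,\mathcal H_2,\ldots$ *cover* a class $\mathcal C$ if each $g\in\mathcal C$ lies in the $L_1(\lambda)$ closure of some $\mathcal H_j$. Call $\mathcal C$ *$\sigma$-VC* if it has a cover by classes of finite VC dimension, and *$\sigma$-GC* if it has a cover by GC classes. The first property implies the second.

THEOREM 3. *Let $\mathcal C$ be any nonempty class of classifiers. Let $\mathcal P$ consist of the distributions for which $X$ has a density with respect to $\lambda$ and $\mathcal C$ contains a Bayes classifier.*

*(i) Conditions (a)–(d) hold if and only if $\mathcal C$ is $\sigma$-VC.*

*(ii) If $\mathcal C$ is $\sigma$-GC, there are intervals $C_n$ such that, for every distribution in $\mathcal P$, almost surely $|C_n|\to0$ and $L^*\in C_n$ for all large $n$.*

*(iii) If $\mathcal C$ is not $\sigma$-GC, and $|C_n|\to0$ in probability for every distribution in $\mathcal P$, then some distribution in $\mathcal P$ has*

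$$\liminf_n\mathbf P\{L^*\in C_n\}=0\ .$$

Thus there are three kinds of classes, and all occur among familiar ones.

COROLLARY. *Let $X$ have a Lebesgue density on $[0,1]\times\mathbb R$. Suppose that $g_b(u,v)=\mathbf 1\{v\le b(u)\}$ is a Bayes classifier for some $b$ in a given set $\mathcal B$.*

*(1) If $\mathcal B$ is the set of all polynomials, then (d) holds.*

*(2) If $\mathcal B$ is an infinite-dimensional Banach space compactly embedded in $C[0,1]$, then shrinking confidence intervals exist, but no rate does. This includes the Hölder spaces, and the functions with a bounded analytic extension to a fixed complex disk containing $[0,1]$.*

*(3) If $\mathcal B=C[0,1]$, then neither exists.*

Theorem 1 is a special case of Theorem 3. Take counting measure on the positive integers. The closure of a VC class is nowhere dense in $\{0,1\}^{\mathbb N}$, so by Baire's theorem the class of all classifiers is not $\sigma$-VC. It is $\sigma$-GC, however, so shrinking confidence intervals do exist in the setting of Theorem 1.

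Whenever (a) fails, the bad sample sizes can be made to have upper density one. Indeed, use at sample size $N$ the estimate $\phi_J$, with $J$ uniform on $\{1,\ldots,N\}$, and the tolerance $2\sup_{n\ge\sqrt N}a_n$. The failure of (a) gives a distribution with

$$\liminf_N\frac1N\sum_{n\le N}\mathbf P\{|\phi_n-L^*|\le2a_n\}=0 .$$

The closest earlier results concern classification. Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) proved that a suitably measurable concept class can be learned at some rate, from noiseless data, exactly when it has no infinite VC-Littlestone tree. Hanneke and Moran (2026) proved that the excess error for noisy data can then be made $o(n^{-1/2})$. Together these give the equivalence of (b) and (c) for models that admit every $\mu$ and every $L_1(\mu)$ limit of members of such a class. The tree criterion does not extend to general qualitative models: all three classes in the Corollary have infinite trees.

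From those two papers we borrow the idea of minimizing the empirical error over the labelings of a sample that avoid certain patterns. There the patterns come from a winning strategy in a game. Here they are extracted from the given estimate. This step is related to the reduction of learning to refutation by Vadhan (2017) and Kothari and Livni (2018), and it uses the random labels and birthday bound behind Theorem 1.

Countable unions of VC classes appear in Benedek and Itai (1994), where the sample size must be uniform over distributions. The passage from (c) to (d) is the sequential validation argument of Luedtke and van der Laan (2016). Classical impossibility results for confidence intervals, such as Donoho's (1988), require uniform coverage, whereas Theorem 3 (iii) needs only pointwise coverage. Category arguments and weak-star limits were used against pointwise tests of conditional independence by Sutherland (2026).

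## 2. Proof of Theorem 2.

We may enlarge $\mathcal A$ so that with $(\mu,g)$ it contains $(\nu,g)$ for every probability measure $\nu\ll\mu$. This changes none of the sets $\mathcal P_\epsilon$.

Fix nested finite partitions of $\mathcal X$ that generate the Borel sets. A *step function* of several variables is one that is constant on products of cells of one of these partitions. Step functions are dense in $L_1$ of any probability measure, and those with rational values form a countable set.

For $x=(x_1,\ldots,x_k)$, write $g(x)=(g(x_1),\ldots,g(x_k))$. The letter $I$ denotes an ordered tuple of distinct indices, $x_I$ the corresponding subvector, and $\mathrm{Av}_I$ the average over all such tuples of the appropriate length. We write $\|\cdot\|$ for the $L_1$ distance between distributions. Let $Q_{\nu,g,\theta}$ be the distribution under which $X$ has law $\nu$ and $Y$ is $g(X)$, flipped independently with probability $\theta$.

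LEMMA 1. *Let $0\le\epsilon\le1/2$, and suppose that $\liminf_n\mathbf P\{L^*\in C_n\}>0$ throughout $\mathcal P_\epsilon(\mu,g)$. Then there are $P_0\in\mathcal P_\epsilon(\mu,g)$ and an integer $r$ such that $\mathbf P\{L^*\in C_n\}\ge1/r$ for all $n\ge r$ and all $P\in\mathcal P_\epsilon(\mu,g)$ with $\|P-P_0\|\le1/r$.*

PROOF. The set $\mathcal P_\epsilon(\mu,g)$ is convex and complete, and $L^*=L(g)$ is affine and continuous on it. If $P_i\to P$ in this set, then

$$\mathbf P_{P_i}\{L^*(P_i)\in C_n\}\le\mathbf P_P\{\mathrm{dist}(L^*(P),C_n)\le\|P_i-P\|\}+n\|P_i-P\|.$$

Since $C_n$ is closed, the coverage probability is upper semicontinuous in $P$. Hence the sets on which it is at least $1/r$ for all $n\ge r$ are closed. They increase to $\mathcal P_\epsilon(\mu,g)$, so by Baire's theorem one of them contains a ball. $\square$

LEMMA 2. *Let $F$ be measurable on $\mathcal X^m$ with $|F|\le B$. Suppose that $\int F\,d\nu^m\ge c$ for every probability measure $\nu\ll\mu$. Then for $k\ge m$ and $\mu^k$-almost every $x$,*

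$$\mathrm{Av}_IF(x_I)\ge c-Bm^2/k .$$

PROOF. Let $\mu_{q,i}$ be $\mu$ conditioned on the cell of the $q$-th partition that contains $x_i$. For almost every $x$ these measures are all defined. By martingale convergence, for almost every $x$ and every $I$, the integral of $F$ against $\prod_{i\in I}\mu_{q,i}$ tends to $F(x_I)$.

Take $\nu=k^{-1}\sum_i\mu_{q,i}$ and expand $\nu^m$ into $k^m$ terms. At most a fraction $m^2/(2k)$ of them have a repeated index, and omitting these changes the average by at most $Bm^2/k$. Let $q\to\infty$. $\square$

A *detector* is a bounded measurable function $\psi(s,x,z)$ on $\mathcal X^m\times\mathcal X^k\times\{0,1\}^k$, for some $m$ and $k$, such that

$$\sum_z\psi(s,x,z)=0\quad\text{for all }s,x. \tag{1}$$

Given $\mu$, write $\Psi(x,z)=\int\psi(s,x,z)\mu^m(ds)$. We say that $\psi$ *detects* $(\mu,g)$ if $\Psi(x,g(x))\ge1$ for $\mu^k$-almost every $x$. Consider a fifth condition.

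*(e) There is a countable family of detectors such that every pair in $\mathcal A$ is detected by one of them.*

Clearly (d) implies (a), and (c) implies (b). We prove that each of (a) and (b) implies (e), that (e) implies (c), and that (c) implies (d).

**From (a) or (b) to (e).** Let $f(s,x,y)$ be bounded and measurable on $\mathcal X^m\times\mathcal X^\ell\times\{0,1\}^\ell$, and let $\bar f(s,x)$ be its average over $y$. Suppose that

$$\inf_{\nu\ll\mu}\iint\big(f(s,x,g(x))-\bar f(s,x)\big)\,\mu^m(ds)\,\nu^\ell(dx)>0. \tag{2}$$

Then

$$\psi(s,x,z)=k\,\mathrm{Av}_I\big(f(s,x_I,z_I)-\bar f(s,x_I)\big),\qquad x\in\mathcal X^k,$$

is a detector. By Lemma 2, it detects $(\mu,g)$ when $k$ is large. It therefore suffices to find a countable family of functions $f$ such that each pair in $\mathcal A$ satisfies (2) for one of them.

Given $\delta,\theta$ and vectors $s,u,x,y$, define a random sample $D_\theta(s,u,x,y)$ of size $n$ as follows. Independently for $l=1,\ldots,n$, its $l$-th observation is

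$$(s_l,u_l),\quad(x_l,y_l)\quad\text{or}\quad(x_l,1-y_l),$$

with probabilities $1-\delta$, $\delta(1-\theta)$ and $\delta\theta$. This sample has two properties. If $(s,u)$ has law $P_0^n$, $x$ independently has law $\nu^n$, and $y=g(x)$, then it is an i.i.d. sample from

$$P_{\nu,\theta}=(1-\delta)P_0+\delta Q_{\nu,g,\theta}.$$

If instead $y$ is uniformly distributed, then for fixed $s,u,x$ its law does not depend on $\theta$.

Assume (a), and fix $(\mu,g)\in\mathcal A$. Apply Lemma 1 to $C_n=[\phi_n-a_n,\phi_n+a_n]$, and put $\delta=1/(2r)$. For $\nu\ll\mu$ and $\theta\le\epsilon$, the distribution $P_{\nu,\theta}$ lies in the ball given by the lemma. Its Bayes error is $(1-\delta)L^*(P_0)+\delta\theta$, which does not depend on $\nu$.

Take $\theta_i=i\epsilon/(4r)$ for $1\le i\le4r$. Surround the $4r$ corresponding Bayes errors by disjoint open intervals $J_i$ with rational endpoints. Since $a_n\to0$, we may fix an $n$ such that

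$$\mathbf P_{P_{\nu,\theta_i}}\{\phi_n\in J_i\}\ge1/r\quad\text{for all }i\text{ and all }\nu\ll\mu .$$

The law $P_0^n$ has a density with respect to $\mu^n$ times counting measure. Let $w(s,u)\ge0$ be a rational step function within $1/(4r)$ of this density in $L_1$. Put

$$f(s,x,y)=\sum_{u\in\{0,1\}^n}w(s,u)\,\frac1{4r}\sum_{i=1}^{4r}\mathbf P\{\phi_n(D_{\theta_i}(s,u,x,y))\in J_i\}.$$

By the first property of $D_\theta$, the integral of $f(s,x,g(x))$ in (2) is at least $1/r-1/(4r)$. By the second property and the disjointness of the $J_i$, we have $\bar f\le(4r)^{-1}\sum_uw(s,u)$, so the integral of $\bar f$ is at most $2/(4r)$. Thus (2) holds. The function $f$ is determined by $r$, $n$, the $J_i$ and $w$, and these range over a countable set that does not depend on $(\mu,g)$.

Now assume (b). The closed sets $\{P:\mathbf EL_n\le ra_n\text{ for all }n\}$, $r=1,2,\ldots$, cover $\mathcal P_0(\mu,g)$. Baire's theorem gives $P_0$, a rational $\delta>0$ and an $n$ such that $\mathbf EL_n\le\delta/8$ under every $P_{\nu,0}$. A new point drawn from $\nu$ is then misclassified with probability at most $1/8$. Choose $w$ as before, with accuracy $1/8$, and for vectors $x,y$ of length $n+1$ put

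$$f(s,x,y)=\sum_uw(s,u)\,\mathbf P\{g_n(x_{n+1};D_0(s,u,x,y))=y_{n+1}\}.$$

The integral of $f(s,x,g(x))$ is at least $3/4$, and that of $\bar f$ is at most $9/16$. Again (2) holds with $f$ in a fixed countable family.

**From (e) to (c): the rule.** Inserting zero detectors if necessary, list the detectors as $\psi_1,\psi_2,\ldots$ so that $m_j$, $k_j$ and $\sup|\psi_j|$ are at most $j$. It suffices to define the rule for sample size $3n$ with $n\ge256$. Put $\tau=\tau_n=n^{-1/4}\le1/4$, and let $j$ range over $1\le j\le\log n$.

Cut $\lfloor n/j\rfloor$ disjoint blocks of length $m_j$ from $X_{2n+1},\ldots,X_{3n}$. Let $\widehat\Psi_j(x,z)$ be the average of $\psi_j(s,x,z)$ over these blocks $s$. For $t>0$ define

$$V_j(t)=\big\{v\in\{0,1\}^{2n}:\ \widehat\Psi_j(X_I,v_I)\ge t\text{ for all }k_j\text{-tuples }I\text{ from }\{1,\ldots,2n\}\big\}.$$

By (1), $V_j(t)$ shatters no set of $k_j$ coordinates. Sauer's lemma gives $|V_j(t)|\le(2n+1)^j$.

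Let $\widehat L(v)=n^{-1}\sum_{l\le n}\mathbf 1\{v_l\ne Y_l\}$. Let $\hat v_{j,t}$ minimize $\widehat L$ over $V_j(t)$, with $\hat v_{j,t}=0$ if that set is empty. Let $\hat\jmath$ minimize

$$\min_{v\in V_j(3/4)}\widehat L(v)+j\tau ,$$

where an empty minimum is infinite. Ties are broken in a fixed order.

To classify a point $x$, draw $T$ uniformly from $(0,1/4)$ and $N$ uniformly from $\{n+1,\ldots,2n\}$. Replace $X_N$ by $x$, and output coordinate $N$ of $\hat v_{\hat\jmath,T}$.

Fix a distribution in $\mathcal P$, with marginal $\mu$ and a Bayes classifier $g$ such that $(\mu,g)\in\mathcal A$. Let $\psi_{j^*}$ detect $(\mu,g)$. We identify a classifier with its vector of values at the sample points. Put

$$e(v)=\frac1n\sum_{l\le n}(2\eta(X_l)-1)(g(X_l)-v_l),\qquad d(v,v')=\frac1n\sum_{l\le n}|v_l-v_l'| .$$

Define $e'(v)$ like $e(v)$, with the sum over $n<l\le2n$. Each term of these two sums equals $|2\eta(X_l)-1|\mathbf 1\{v_l\ne g(X_l)\}$ almost surely, and so lies in $[0,1]$. Replacing $X_N$ by an independent test point does not change the law of the data used. Hence

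$$\mathbf EL_{3n}-L^*=\mathbf E\,e'(\hat v_{\hat\jmath,T}). \tag{3}$$

We need two deviation bounds. Let $\Omega_n$ be the event that $|\widehat\Psi_j(X_I,z)-\Psi_j(X_I,z)|\le\tau$ for all $j$, $I$ and $z$. There are $\exp(O(\log^2n))$ such inequalities. By Hoeffding's inequality, each fails with probability at most $2\exp(-c\sqrt n/\log^3n)$. Thus

$$\mathbf P\{\Omega_n^c\}=o(1/n). \tag{4}$$

Next, up to a term that does not depend on $v$,

$$\widehat L(v)=e(v)+W(v),\qquad W(v)=\frac2n\sum_{l\le n}v_l(\eta(X_l)-Y_l). \tag{5}$$

Given all the $X_l$, the sets $V_j(t)$ are fixed, and $|W(v)|\ge\tau/2$ has probability at most $2e^{-\sqrt n/8}$. Therefore

$$\sup_{t>0}\ \mathbf P\Big\{\max_j\max_{v\in V_j(t)}|W(v)|\ge\tau/2\Big\}=o(1/n). \tag{6}$$

**A compactness lemma.** Let $U_{j,n}(t)$ be the set of $v\in\{0,1\}^n$ with $\Psi_j(X_I,v_I)\ge t$ for all $k_j$-tuples $I$ from $\{1,\ldots,n\}$. Let $G_j(t)$ be the set of Bayes classifiers $h$ with $\Psi_j(x,h(x))\ge t$ for $\mu^{k_j}$-almost every $x$. Both sets decrease as $t$ increases.

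LEMMA 3. *Fix $j$, $t>0$ and a countable set $H$ of classifiers. The following holds with probability one. Whenever $v^n\in U_{j,n}(t-\tau_n)$ and $e(v^n)\to0$ along a subsequence, there are $h\in G_j(t)$ and a further subsequence along which $d(v^n,h')\to\mu\{h\ne h'\}$ for every $h'\in H$.*

PROOF. Write $k=k_j$ and $F=(t-\Psi_j)_+$. Choose step functions $F_q(\cdot,z)$ such that $K_q=\sum_z|F(\cdot,z)-F_q(\cdot,z)|$ tends to zero in $L_1(\mu^k)$. Let $\mathcal F$ be the rational linear span of the indicators of cells, the members of $H$, and the functions $2\eta-1$ and $(2\eta-1)g$.

We work on the event of probability one on which the strong law holds for $f$ and $|f|$, for all $f\in\mathcal F$, and for all the $U$-statistics $\mathrm{Av}_IK_q(X_I)$.

By diagonalization, pass to a subsequence along which

$$\Lambda(f)=\lim\frac1n\sum_{l\le n}f(X_l)v_l^n$$

exists for every $f\in\mathcal F$. Since $|\Lambda(f)|\le\int|f|\,d\mu$, there is a bounded $h$ with $\Lambda(f)=\int fh\,d\mu$. Testing on cells shows that $0\le h\le1$ almost everywhere.

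Put $h_1=h$ and $h_0=1-h$. Then

$$\mathrm{Av}_IF(X_I,v^n_I)\to\sum_z\int F(x,z)\prod_{l=1}^kh_{z_l}(x_l)\,\mu^k(dx). \tag{7}$$

Indeed, with $F_q$ in place of $F$, the left side is, up to $O(1/n)$, a linear combination of products of the convergent averages above. Replacing $F$ by $F_q$ changes the right side by at most $\int K_q\,d\mu^k$. It changes the left side by at most $\mathrm{Av}_IK_q(X_I)$, which tends to the same number. Letting $q\to\infty$ gives (7).

The left side of (7) is at most $\tau_n$, so the right side is zero. Suppose that $B=\{0<h<1\}$ had positive measure. Then almost every $x\in B^k$ would have $\Psi_j(x,z)\ge t$ for all $z$, contrary to (1). So $h$ is a classifier, and $\Psi_j(x,h(x))\ge t$ almost everywhere. Also

$$L(h)-L^*=\int(2\eta-1)(g-h)\,d\mu=\lim e(v^n)=0,$$

and therefore $h\in G_j(t)$. The last assertion follows from the identity $|v-h'|=h'+v(1-2h')$ for binary $v$ and $h'$. $\square$

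**The selected index.** Call $j$ *good* if $G_j(1/2)\ne\emptyset$. We claim that

$$\mathbf P\{\hat\jmath\le j^*\text{ and }\hat\jmath\text{ is good}\}=1-o(1/n). \tag{8}$$

Suppose that $j$ is not good. Let $M_n$ be the minimum of $e$ over $U_{j,n}(1/2)$, with $M_n=1$ if the set is empty. By Lemma 3, $\liminf M_n>0$ almost surely, so $\mathbf EM_q>0$ for some $q$. Restricting a labeling to consecutive blocks of length $q$ shows that $nM_n$ is at least the sum of $\lfloor n/q\rfloor$ independent copies of $qM_q$. By Hoeffding's inequality, $\mathbf P\{M_n\le j^*\tau\}$ tends to zero exponentially fast.

On $\Omega_n$, we have $g\in V_{j^*}(3/4)$ almost surely. Let $v=\hat v_{\hat\jmath,3/4}$. Outside the event in (6), the definition of $\hat\jmath$ and (5) give

$$e(v)+\hat\jmath\,\tau<(j^*+1)\tau .$$

Hence $\hat\jmath\le j^*$ and $e(v)\le j^*\tau$. Moreover, the first $n$ coordinates of $v$ form an element of $U_{\hat\jmath,n}(1/2)$. The previous paragraph, applied to the finitely many $j\le j^*$ that are not good, now proves (8).

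**The error for a good index.** Fix a good $j$. For each step classifier $f$, the $L_1(\mu)$ distance from $f$ to $G_j(t)$ is monotone in $t\in(0,1/2]$. All but countably many $t\in(0,1/4)$ are continuity points of all these functions. For such a $t$, the set $\bigcup_{t'>t}G_j(t')$ is dense in $G_j(t)$.

Fix such a $t$, and let $H$ be a countable dense subset of this union. The sets $H_n=H\cap G_j(t+\tau_n)$ increase to $H$. Put

$$\rho_n=\max\Big\{\min_{h'\in H_n}d(v,h'):\ v\in U_{j,n}(t-\tau_n),\ e(v)\le\tau_n\Big\},$$

where an empty maximum is $0$ and an empty minimum is $1$. Then $\rho_n\to0$ almost surely. For if $\rho_n\ge\alpha>0$ along a subsequence, Lemma 3 gives an $h\in G_j(t)$ at distance at least $\alpha$ from every member of $H$, which is impossible.

On $\Omega_n$, the set $V_j(t)$ almost surely contains one fixed member of $G_j(1/2)$ and all members of $H_n$. Each of these vectors $v'$ has $e(v')=0$, so by (5),

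$$e(\hat v_{j,t})\le W(v')-W(\hat v_{j,t}).$$

Outside the event in (6), this first gives $e(\hat v_{j,t})\le\tau_n$. The first $n$ coordinates of $\hat v_{j,t}$ lie in $U_{j,n}(t-\tau_n)$, so we may next choose $v'$ within distance $\rho_n$ of $\hat v_{j,t}$. Thus

$$e(\hat v_{j,t})\le\omega(\rho_n),\qquad\omega(\rho)=\max\{W(v')-W(v):\ v,v'\in V_j(t),\ d(v,v')\le\rho\}.$$

Given the $X_l$, the process $\sqrt n\,W$ is sub-Gaussian for the metric $\sqrt d$, and $V_j(t)$ has VC dimension less than $j$. Dudley's entropy integral and the covering bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4) give

$$\mathbf E\{\omega(\rho)\,|\,X_1,\ldots,X_{3n}\}\le C\sqrt{j/n}\int_0^{\sqrt\rho}\sqrt{1+\log(1/u)}\,du ,$$

with $C$ universal. Since $\rho_n$ is a function of the $X_l$, bounded convergence, (4) and (6) yield $\sqrt n\,\mathbf Ee(\hat v_{j,t})\to0$. The same bound with $\rho=1$ shows that this quantity is bounded uniformly in $n$ and $t\in(0,1/4)$. Integrating over $t$, we obtain

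$$\mathbf E\,e(\hat v_{j,T})=o(n^{-1/2}). \tag{9}$$

It remains to pass from $e$ to $e'$. Swap $X_l$ and $X_{n+l}$ with probability $1/2$, independently for $l\le n$. This preserves the law of the points and permutes the coordinates of $V_j(t)$ in the same way. For $a,b\in[0,1]$ and $\kappa=4/9$,

$$\tfrac12\big(e^{\kappa(a-2b)}+e^{\kappa(b-2a)}\big)=e^{-\kappa(a+b)/2}\cosh\frac{3\kappa(a-b)}2\le e^{-\kappa(a+b)/2+\kappa(a-b)^2/2}\le1 .$$

Averaging over the swaps and summing over the labelings gives

$$\mathbf E\sum_{v\in V_j(t)}\exp\big(\kappa n(e'(v)-2e(v))\big)\le(2n+1)^j .$$

By Jensen's inequality, $\mathbf E\max_{v\in V_j(t)}(e'(v)-2e(v))_+=O(\log n/n)$, uniformly in $t$. As $V_j(t)$ is nonempty on $\Omega_n$, (9) holds with $e'$ in place of $e$. Finally, by (3) and (8),

$$\mathbf EL_{3n}-L^*\le o(1/n)+\sum_{j\le j^*,\ j\text{ good}}\mathbf E\,e'(\hat v_{j,T})=o(n^{-1/2}).$$

This is (c). A majority vote over $(T,N)$ removes the randomization and at most doubles the excess error.

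**From (c) to (d).** With $g_0\equiv0$, put

$$\phi_n=\frac1n\sum_{i=1}^n\mathbf 1\{g_{i-1}(X_i)\ne Y_i\}.$$

Then

$$\sqrt n\,(\phi_n-L^*)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf 1\{g_{i-1}(X_i)\ne Y_i\}-L_{i-1}\big)+\frac1{\sqrt n}\sum_{i=1}^n(L_{i-1}-L^*).$$

The second term is nonnegative, and its mean tends to zero by (c). The first is a normalized sum of bounded martingale differences. Their average conditional variance, $n^{-1}\sum_iL_{i-1}(1-L_{i-1})$, tends to $L^*(1-L^*)$ in probability. The martingale central limit theorem gives the limit law. The first term has second moment at most $1/4$, so the absolute first moments converge too. Theorem 2 is proved. $\square$

## 3. Proof of Theorem 3.

**Part (i).** We use condition (e). Suppose that $\mathcal C$ is covered by countable classes $\mathcal H_j$ of VC dimension less than $k_j$. For $x\in\mathcal X^{k_j}$, let $\zeta_j(x)$ be the lexicographically first vector that is not of the form $h(x)$ with $h\in\mathcal H_j$. This is a measurable function of $x$, and

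$$\psi_j(s,x,z)=1-2^{k_j}\mathbf 1\{z=\zeta_j(x)\}$$

is a detector. A classifier $g$ in the closure of $\mathcal H_j$ is an almost everywhere limit of members of $\mathcal H_j$. Hence $g(x)\ne\zeta_j(x)$ for almost every $x$, and $\psi_j$ detects $(\nu,g)$ for every $\nu\ll\lambda$.

Conversely, assume (e). Fix a detector $\psi$, and let $h_1,h_2,\ldots$ be $L_1(\lambda)$-dense among those $g\in\mathcal C$ for which $\psi$ detects $(\lambda,g)$. Let $Z$ be the union, over all $q$, of the null cells of the partition generated by $h_1,\ldots,h_q$. This is a null set. Redefine every $h_i$ to be zero on $Z$.

Suppose that the modified $h_1,\ldots,h_q$ shatter $k$ points, where $k$ is the length of the vector $z$ in $\psi$. None of the points is in $Z$, so their cells have positive measure. Every tuple $x$ in the product of these cells is shattered by the original $h_1,\ldots,h_q$. For almost every such $x$ it follows that $\Psi(x,z)\ge1$ for all $z$, contrary to (1). So the modified class has VC dimension less than $k$. The classes obtained from the countably many detectors cover $\mathcal C$.

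For the other two parts we use the following theorem of Talagrand (1987, 1996).

*A countable class $\mathcal H$ of classifiers fails to be GC for $\lambda$ if and only if there is a set $A$ with $\lambda(A)>0$ such that, for every $k$ and $\lambda^k$-almost every $x\in A^k$, we have $\{h(x):h\in\mathcal H\}=\{0,1\}^k$.*

Such a set $A$ is called a *witness*. If $A$ is a witness for some $\nu\ll\lambda$, then $A\cap\{d\nu/d\lambda>0\}$ is a witness for $\lambda$. So a class that is GC for $\lambda$ is GC for every $\nu\ll\lambda$.

**Part (ii).** Let nonempty GC classes $\mathcal H_j$ cover $\mathcal C$, and list their union as $h_1,h_2,\ldots$. With $\widehat L$ the empirical error, put

$$\alpha_{n,j}=\inf_{h\in\mathcal H_j}\widehat L(h)-n^{-1/4},\qquad\beta_n=\min_{i\le n}\widehat L(h_i)+n^{-1/4}.$$

Let $C_n=[\alpha_{n,j},\beta_n]$, where $j$ is the least index with $\alpha_{n,j}\le\beta_n$. Such an index always exists.

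Fix a distribution in $\mathcal P$, and put $\ell_j=\inf_{h\in\mathcal H_j}L(h)$. There is a least $j_0$ with $\ell_{j_0}=L^*$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\beta_n\to L^*$ and $\beta_n\ge L^*$ for large $n$. Applying the same tools to a member of $\mathcal H_{j_0}$ with error at most $L^*+n^{-1/4}/2$ gives $\alpha_{n,j_0}\le L^*$ for large $n$.

Each $\mathcal H_j$ is GC for the conditional laws of $X$ given $Y$, so $\alpha_{n,j}\to\ell_j$ almost surely. Hence the selected index is eventually $j_0$, and (ii) follows.

**Part (iii).** Suppose that, for every distribution in $\mathcal P$, we have $|C_n|\to0$ in probability and $\liminf_n\mathbf P\{L^*\in C_n\}>0$. We show that $\mathcal C$ is $\sigma$-GC.

For each $g\in\mathcal C$, apply Lemma 1 to $\mathcal P_{1/2}(\lambda,g)$. It gives a center $P_g$ and an integer $r$. Put $\gamma=1/(16r)$. From a fixed countable dense set of distributions with marginal $\ll\lambda$, choose $Q$ with $\|P_g-Q\|\le\gamma$. Then choose a step classifier $f_0$ with $Q\{g(X)\ne f_0(X)\}\le\gamma$.

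The triple $(r,Q,f_0)$ divides $\mathcal C$ into countably many pieces. Let $\mathcal H$ be a countable dense subset of one piece. It suffices to prove that $\mathcal H$ is GC. Assume instead that it has a witness $A$, and write $\lambda_A=\lambda(\cdot\,|A)$.

Fix $g_1\in\mathcal H$. Let $p$ and $\eta_1$ be the marginal density and the regression function of $P_{g_1}$. For every $g\in\mathcal H$,

$$\|P_g-P_{g_1}\|\le2\gamma,\qquad\int p\,|g-g_1|\,d\lambda\le3\gamma . \tag{10}$$

We first localize the witness. For $\mathcal H'\subset\mathcal H$, let $\pi_k(\mathcal H')$ be the probability that $z=g(x)$ for some $g\in\mathcal H'$, where $x$ has law $\lambda_A^k$ and $z$ is independent and uniform on $\{0,1\}^k$. Clearly $\pi_{k+l}\le\pi_k\pi_l$. So either $\pi_k\to0$, or $\pi_k=1$ for all $k$. In the second case we call $\mathcal H'$ *full*. The class $\mathcal H$ is full, and a finite union of classes that are not full is not full.

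The $[0,1]$-valued functions form a compact metrizable set in the weak-star topology of $L_\infty(\lambda)$. Hence one of them, say $h$, has the property that

$$\mathcal H\cap O\text{ is full for every weak-star neighborhood }O\text{ of }h. \tag{11}$$

Since $|h-g_1|=g_1+h(1-2g_1)$ is affine in $h$, (10) gives $\int p|h-g_1|\,d\lambda\le3\gamma$. For the set $B=\{|h-g_1|\le1/2\}$, it follows that $\int_{B^c}p\,d\lambda\le6\gamma$.

For a $[0,1]$-valued function $f$, let $R_f$ be the distribution with marginal density $p$ and regression function

$$\tfrac12+\mathbf 1_B\,|2\eta_1-1|\,(f-\tfrac12).$$

If $g\in\mathcal H$, then $g$ is a Bayes classifier for $R_g$. The Bayes error of $R_g$ is

$$\ell=\tfrac12-\tfrac12\int_Bp\,|2\eta_1-1|\,d\lambda ,$$

which does not depend on $g$. Moreover,

$$\|R_g-P_{g_1}\|\le2\int p\,|g-g_1|\,d\lambda+\int_{B^c}p\,d\lambda\le12\gamma .$$

For $\nu\ll\lambda$ and $0\le\theta\le1/2$, the mixture $(1-\gamma)R_g+\gamma Q_{\nu,g,\theta}$ therefore belongs to $\mathcal P_{1/2}(\lambda,g)$ and lies within $16\gamma=1/r$ of $P_g$. Its Bayes error is $c_\theta=(1-\gamma)\ell+\gamma\theta$. Under every such mixture, Lemma 1 gives

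$$\mathbf P\{c_\theta\in C_n\}\ge1/r\quad\text{for all }n\ge r. \tag{12}$$

Now define

$$P_\infty=(1-\gamma)R_h+\gamma Q_{\lambda_A,g_1,1/2}.$$

On $B$ we have $(h-\frac12)(g_1-\frac12)\ge0$. So $g_1$ is a Bayes classifier for $P_\infty$, and $P_\infty\in\mathcal P$. We claim that (12) holds under this one distribution for every $\theta$.

Fix $n\ge r$ and $\theta$. Let $F(x,y;f)$ be the probability that $c_\theta\in C_n$ when the sample is $D_\theta(s,u,x,y)$, with $\delta=\gamma$ and with $(s,u)$ drawn from $R_f^n$.

For fixed $x$ and $y$, this probability is weak-star continuous in $f$. Indeed, it is a finite sum of integrals of a fixed $\lambda^n$-integrable function against a product of $n$ bounded factors, the $l$-th of which is affine in $f(s_l)$. Continuity is immediate when the fixed function is a step function, and follows in general by $L_1$ approximation.

By (12) and Lemma 2, for $k\ge n$ and almost every $x\in\mathcal X^k$,

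$$\mathrm{Av}_IF(x_I,g(x_I);g)\ge\frac1r-\frac{n^2}k\quad\text{for all }g\in\mathcal H .$$

Here we used that $\mathcal H$ is countable. Apply (11) to a countable base of neighborhoods of $h$. For almost every $x\in A^k$ and every $z\in\{0,1\}^k$, we obtain a sequence in $\mathcal H$ that converges weak-star to $h$ and whose members all take the values $z$ at $x$. Passing to the limit along it gives

$$\mathrm{Av}_IF(x_I,z_I;h)\ge\frac1r-\frac{n^2}k .$$

Average this over $x$ with law $\lambda_A^k$ and over uniform $z$. A flipped fair bit is still fair, so the left side becomes $\mathbf P_{P_\infty}\{c_\theta\in C_n\}$. Letting $k\to\infty$ proves the claim.

Finally, take $2r$ distinct values of $\theta$. Under $P_\infty$, the expected number of the points $c_\theta$ in $C_n$ is at least $2$ for all $n\ge r$. But $|C_n|\to0$ in probability, so the upper limit of this expectation is at most $1$. This contradiction shows that $\mathcal H$ is GC. $\square$

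## 4. Proof of the Corollary.

Take $\lambda$ to be the product of the uniform and standard normal laws. The classifiers $g_b$, with $b$ in a finite-dimensional linear space, form a VC class. This gives (1).

In the other two cases $\mathcal B$ is a Banach space, and $b\mapsto g_b$ is continuous into $L_1(\lambda)$. By Baire's theorem, any cover includes a class $\mathcal H$ whose closure contains $g_b$ for all $b$ in some ball. Let $b_0$ be the center of that ball.

In case (2), for each $k$ there are points $u_1,\ldots,u_k$ at which the evaluation functionals are linearly independent. The ball then contains $2^k$ functions $b$ for which the differences $b(u_l)-b_0(u_l)$ take all patterns of strict signs. Their classifiers shatter every tuple close enough to $((u_l,b_0(u_l)))_{l\le k}$. Each is an almost everywhere limit of members of $\mathcal H$, so $\mathcal H$ shatters almost every such tuple. As $k$ is arbitrary, the class is not $\sigma$-VC.

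On the other hand, every ball of $\mathcal B$ has a finite $\alpha$-net in the supremum norm, for each $\alpha>0$. Its classifiers are thus contained in finitely many brackets $[g_{b-\alpha},g_{b+\alpha}]$, each of $L_1(\lambda)$ size at most $\alpha$. So the class is $\sigma$-GC.

In case (3), the ball contains $b_0(u)+\alpha\sin(mu)$ for some $\alpha>0$ and all integers $m$. As $m\to\infty$, the corresponding classifiers converge weak-star to a function $h$ with $0<h<1$ on the strip $A=\{(u,v):|v-b_0(u)|<\alpha\}$. Hence $h$ is also the weak-star limit of a sequence $g^{(m)}$ in $\mathcal H$.

Write $h_1=h$ and $h_0=1-h$. For any $z\in\{0,1\}^k$ and any $E\subset A^k$ of positive measure,

$$\lambda^k\{x\in E:g^{(m)}(x)=z\}\to\int_E\prod_{l=1}^kh_{z_l}(x_l)\,\lambda^k(dx)>0 .$$

So no pattern is missed on a subset of $A^k$ of positive measure, and $A$ is a witness for $\mathcal H$. The class is therefore not $\sigma$-GC. Theorem 3 now gives all the assertions. $\square$

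## 5. Conclusion.

An assumption on the Bayes classifier and the null sets of the features either gives no rate for estimating $L^*$, or is asymptotically as good as knowing the classifier. Intermediate optimal rates can only come from conditions of another kind, such as a bound on the density or smoothness of $\eta$. For features with a density, we have determined exactly which classes of classifiers give a rate and which give confidence intervals. Polynomial boundaries give both, analytic boundaries give only the intervals, and continuous boundaries give neither.

The guarantees are pointwise in the distribution, and the rule of Section 2 is not computationally practical. We have not characterized the existence of confidence intervals in qualitative models without a dominating measure.
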